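# A Short Proof of Tan's Optimality Theorems for Monte Carlo Integration With Independent Samples

Claude

*Autonomous unpublished manuscript*

Tan (2004) showed that, given independent draws in fixed proportions from several distributions with connected overlap, maximum likelihood minimizes the asymptotic variance among extended bridge sampling estimators whose equations are nonsingular and have finite variance. We give a short, self-contained proof. To first order, the likelihood estimator is an average over the pooled sample, and its difference from any such bridge sampling estimator is uncorrelated with every pooled average. The second fact comes from a one-line covariance identity, so neither variance has to be calculated. Under square-integrability conditions, the same identity gives Tan's extension to a general integrand. It also gives his optimality theorem for known normalizing constants and linearly independent densities.

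KEY WORDS: Bridge sampling; Control variate; Normalizing constant; Orthogonality; Stratified sampling.

## 1. INTRODUCTION

Let $\mu_0$ be a measure on a space $\mathcal X$, and suppose that $Z=\int q\,d\mu_0$ is to be found by simulation. There are $m\ge2$ samplers $P_j$, with densities $p_j=q_j/Z_j$, where $q_j\ge0$ and $0<Z_j=\int q_j\,d\mu_0<\infty$. At every point some $q_j$ is positive. We take $n_j$ draws from $P_j$, all draws being independent. The total $n=\sum_j n_j$ tends to infinity with the fractions $\pi_j=n_j/n>0$ held fixed.

Write $E_j$ for expectation under $P_j$ and $\tilde E_j$ for the average over the $j$th sample. The mixture $P_*$ has density $p_*=\sum_j\pi_jp_j$ and expectation $E_*$. The *pooled average* is $\tilde E_*=\sum_j\pi_j\tilde E_j$.

Kong, McCullagh, Meng, Nicolae, and Tan (2003) obtained estimators of such integrals by treating $\mu_0$ as an unknown parameter and maximizing a likelihood. Tan (2004) proved two optimality results for this approach.

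(I) With the $Z_j$ unknown, the maximum likelihood estimator (MLE) is asymptotically at least as accurate as the extended bridge sampling estimators of Meng and Wong (1996). This is Tan's Theorem 1, our main subject (Sec. 2).

(II) With the $Z_j$ known, the constrained MLE is asymptotically at least as accurate as multiple importance sampling with control variates. This is Tan's Theorem 6 (Sec. 3).

Those sections give the precise conditions. We derive both results from one identity. By a *family* we mean $d=(d_1,\dots,d_m)$, where $d_j$ is a scalar or vector function, square integrable under $P_j$. Put

$$S(d)=\sum_j\tilde E_j d_j,\qquad \bar d=\sum_j p_jd_j .$$

Then $S(d)$ has mean $\sum_jE_jd_j=\int\bar d\,d\mu_0$. If $\varphi$ is square integrable under $P_*$, independence gives

$$n\operatorname{cov}[S(d),\tilde E_*\varphi]=\sum_j\operatorname{cov}_j[d_j,\varphi]=\int\bar d\,\varphi^\top d\mu_0-\sum_j(E_jd_j)(E_j\varphi)^\top. \tag{1}$$

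Call $d$ *null* if $\bar d\equiv0$ and $E_jd_j=0$ for $j\ge2$. Integrating $\bar d$ shows that $E_1d_1=0$ as well. Hence **if $d$ is null, then $S(d)$ is uncorrelated with every pooled average.** The key observation for (I) is that the linearizations of any two bridge sampling estimators differ by a null family.

Tan's proof of (I) obtains the limit law of the MLE by reference to Gill, Vardi, and Wellner (1988) and evaluates its sandwich variance. It then applies the matrix Cauchy–Schwarz inequality and verifies a cross-covariance identity entry by entry. His proof of (II) uses a separate matrix factorization and a second Cauchy–Schwarz argument. Here (1) replaces these variance calculations. We also prove the required limit theory, using only Taylor's theorem, the law of large numbers, and the central limit theorem.

Shirts and Chodera (2008) and Papaspiliopoulos, Stumpf-Fétizon, and Weare (2026) cite Tan for (I), and we know of no shorter proof in the literature for general $m$. One could instead start from the efficiency theory of Gill et al. (1988), but that route needs a convolution theorem and a check that each competitor is regular.

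Several ingredients come from earlier work. Proving optimality through a vanishing covariance goes back to Lehmann and Scheffé (1950); see Hausman (1978) for the asymptotic form. For two samples, the optimal bridge is due to Bennett (1976) and Meng and Wong (1996), and Qin (1998) treated density ratio models. The argument closest to ours is that of Kanamori, Suzuki, and Sugiyama (2010, Sec. 4), who compare two-sample estimators of a divergence by showing that such a covariance vanishes. The convex criterion we use for the MLE is Geyer's (1994). Its graph Laplacian Hessian and the pooled-average form of the leading error are also known; Micaletto (2026) uses both to obtain finite-sample bounds. Our contribution is the use of (1) to make the comparison for any $m$ and in both situations.

## 2. FULL MODEL

Here the targets are the ratios $Z_j/Z_1$ and $Z/Z_1$. As in Tan (2004), we assume *connected overlap*: the graph on $\{1,\dots,m\}$ that joins $h$ and $j$ when $\mu_0\{q_hq_j>0\}>0$ is connected.

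Write $z=(z_2,\dots,z_m)^\top$ for a trial value of the ratios $Z_j/Z_1$, and set $z_1=1$. The MLE $\hat z$ (Vardi 1985; Kong et al. 2003) is the positive solution of

$$z_j=\tilde E_*\left[\frac{q_j}{\sum_k\pi_kq_k/z_k}\right],\qquad 2\le j\le m. \tag{2}$$

The MLE of $Z/Z_1$ is $\hat r=R(\hat z)$, where

$$R(z)=\tilde E_*\left[\frac{q}{\sum_k\pi_kq_k/z_k}\right].$$

An estimator may be given any value when its defining equations lack a unique solution. If $\sqrt n(T-\tau)$ has a centered, possibly degenerate, normal limit for some constant $\tau$, then $\operatorname{avar}(T)$ denotes the variance matrix of that limit. Matrices are compared in the positive semidefinite order.

### 2.1 Bridge Sampling

Fix real functions $\alpha_{hj}$ for $2\le h\le m$, $1\le j\le m$, and $j\ne h$. No symmetry or sign condition is imposed. The extended bridge sampling estimator $\tilde z$ solves

$$\sum_{j\ne h}\left\{z_h\tilde E_h[\alpha_{hj}q_j]-z_j\tilde E_j[\alpha_{hj}q_h]\right\}=0,\qquad 2\le h\le m. \tag{3}$$

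Write the left side as $\tilde Bz-\tilde b$, so that $\tilde z=\tilde B^{-1}\tilde b$. Let $B$ be $\tilde B$ with each $\tilde E_j$ replaced by $E_j$. Call $\alpha$ *admissible* if $B$ is nonsingular and all the variances $\operatorname{var}_h[\alpha_{hj}q_j]$ and $\operatorname{var}_j[\alpha_{hj}q_h]$ are finite. These are Tan's hypotheses.

Given $\tilde z$, one can estimate $Z/Z_1$ by either

$$\tilde r=R(\tilde z) \tag{4}$$

or

$$\tilde r=\sum_j\tilde z_j\,\tilde E_j[\lambda_jq/q_j]. \tag{5}$$

The weights $\lambda_j$ are real functions that sum to 1, with $\lambda_j=0$ wherever $q_j=0$. At such points we read $\lambda_j/q_j$ as 0.

**Theorem 1.** Assume connected overlap.

(a) Every admissible $\alpha$ yields a consistent, asymptotically normal $\tilde z$.

(b) The choice

$$\alpha^*_{hj}=\frac{n_jZ_j^{-1}}{\sum_kn_kZ_k^{-1}q_k}$$

is admissible. With probability tending to 1, (2) has exactly one positive solution $\hat z$. This solution differs by $o_p(n^{-1/2})$ from the bridge sampling estimator based on $\alpha^*$.

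(c) For every admissible $\alpha$,

$$\operatorname{avar}(\tilde z)=\operatorname{avar}(\hat z)+\operatorname{avar}(\tilde z-\hat z)\ \ge\ \operatorname{avar}(\hat z). \tag{6}$$

Thus $\alpha^*$ minimizes the asymptotic variance matrix, and the MLE attains the minimum.

(d) Suppose also that $q/p_*$ is square integrable under $P_*$. For admissible $\alpha$, let $\tilde r$ be given by (4), or by (5) with each $\lambda_jq/q_j$ square integrable under $P_j$. Then $(\tilde z,\tilde r)$ and $(\hat z,\hat r)$ are consistent and asymptotically normal, and (6) holds with these vectors in place of $\tilde z$ and $\hat z$.

The proof is in the Appendix. Parts (a)–(c) contain Tan's Theorem 1, and part (d) is the extension that he states after it. By (6), a competitor attains the minimum if and only if it agrees with the MLE up to $o_p(n^{-1/2})$.

## 3. LINEAR SUBMODEL

Now let the $Z_j$ be known, and rescale so that $q_j=p_j$. The vector $g=(p_2-p_1,\dots,p_m-p_1)^\top$ integrates to 0 and can serve as a control variate. Tan's constrained likelihood estimator of $Z$ is

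$$\hat Z=\tilde E_*\left[\frac{q}{p_*+\hat\zeta^\top g}\right], \tag{7}$$

where $\hat\zeta$ maximizes $\tilde E_*\log(p_*+\zeta^\top g)$ over those $\zeta$ that make $p_*+\zeta^\top g$ positive at every draw. The competitors are

$$T=\sum_j\tilde E_ju_j,\qquad u_j=\frac{\lambda_j\,(q-c_j^\top g)}{p_j}. \tag{8}$$

Here the $\lambda_j$ are weights as in (5), and the $c_j$ are vector functions such that $\sum_j\lambda_jc_j$ equals a constant vector $a$. Each $u_j$ is taken to be integrable under $P_j$, so that $T$ has a mean.

Taking $c_j\equiv0$ gives the estimators of Veach and Guibas (1995). Taking $\lambda_j=\pi_jp_j/p_*$ and $c_j\equiv a$ gives the subclass $\tilde E_*[(q-a^\top g)/p_*]$, which contains Hesterberg's (1995) estimator at $a=0$. Define

$$\beta=\operatorname{var}_*^{-1}\left[\frac g{p_*}\right]\operatorname{cov}_*\left[\frac g{p_*},\frac q{p_*}\right],\qquad \varepsilon=\frac{q-\beta^\top g}{p_*}.$$

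The regression estimator of Owen and Zhou (2000) is $\tilde E_*[(q-\tilde\beta^\top g)/p_*]$, where $\tilde\beta$ is the pooled-sample version of $\beta$.

**Theorem 2.** Let $p_1,\dots,p_m$ be linearly independent in $L^1(\mu_0)$, and let $q/p_*$ be square integrable under $P_*$.

(a) Every estimator (8) is unbiased for $Z$, and

$$\operatorname{var}(T)=n^{-1}\operatorname{var}_*[\varepsilon]+\operatorname{var}(T-\tilde E_*\varepsilon), \tag{9}$$

where both sides may be infinite. Hence the choice $\lambda_j=\pi_jp_j/p_*$, $c_j\equiv\beta$, which gives $T=\tilde E_*\varepsilon$, minimizes the variance both in the class (8) and in the subclass above.

(b) The estimator (7) and the regression estimator both equal $\tilde E_*\varepsilon+o_p(n^{-1/2})$. They are therefore consistent and asymptotically normal, and they attain the minimum asymptotically.

This covers Tan's Theorems 5 and 6, and is also proved in the Appendix. Kondapaneni et al. (2019) give another account of the link between optimal weights and control variates.

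## 4. SUMMARY

Under the stated conditions, the likelihood estimator in each situation is a pooled average to first order. Its optimality then follows once the right side of (1) vanishes for the difference $d$ between a competitor and that average. With unknown normalizing constants, this happens because $d$ is null. With known constants, it happens because $\bar d$ is a control variate and the function being averaged is the residual from regression on the control variates. Identity (1) relies on independent draws, and we make no claim about Markov chain samples.

## APPENDIX: PROOFS

We write $U\doteq V$ for $U-V=o_p(n^{-1/2})$. For a family $f$, the matrix $n\operatorname{var}S(f)=\sum_j\pi_j^{-1}\operatorname{var}_j[f_j]$ does not depend on $n$. By the central limit theorem in each sample, $S(f)$ is asymptotically normal about its mean, with this matrix as its $\operatorname{avar}$.

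### A Lemma on Convex Minimization

Both likelihood estimators are linearized by the following standard fact (cf. Niemiro 1992; Hjort and Pollard 1993).

**Lemma.** Let $C_n$ be random smooth convex functions on open convex sets that contain a fixed ball about 0. Suppose that their third derivatives are bounded on that ball by a fixed constant, that $\nabla C_n(0)=O_p(n^{-1/2})$, and that $\nabla^2C_n(0)$ tends in probability to a positive definite matrix $H$. Then, with probability tending to 1, $C_n$ has exactly one stationary point $\hat t$, and $\hat t\doteq-H^{-1}\nabla C_n(0)$.

*Proof.* There are constants $c,\delta>0$ such that, with probability tending to 1, $\nabla^2C_n\ge cI$ on $|t|\le\delta$ and $|\nabla C_n(0)|<c\delta/2$. On this event $C_n(t)>C_n(0)$ for $|t|=\delta$, so there is a stationary point $\hat t$ with $|\hat t|<\delta$. It is the only one, because $C_n$ is convex everywhere and strictly convex near $\hat t$. Moreover,

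$$0=\nabla C_n(0)+H_n\hat t,\qquad H_n=\int_0^1\nabla^2C_n(s\hat t)\,ds\ \ge\ cI.$$

Hence $\hat t=O_p(n^{-1/2})$. It follows that $H_n\to H$ in probability, which gives the expansion. ∎

### Proof of Theorem 1

Replace $q_j$ by $q_j/Z_j$, $\alpha_{hj}$ by $Z_j\alpha_{hj}$, and $q$ by $q/Z_1$. This divides $\tilde z_j$ and $\hat z_j$ by $Z_j/Z_1$, leaves $\tilde r$ and $\hat r$ unchanged, and conjugates $B$ by a diagonal matrix. It also turns $\alpha^*_{hj}$ into $\pi_j/p_*$. We may therefore assume that $q_j=p_j$, so that the true value of $z$ is $\mathbf 1=(1,\dots,1)^\top$.

Vectors in $\mathbb R^{m-1}$ are indexed by $2,\dots,m$. Let $e_2,\dots,e_m$ be the unit vectors, and put $e_1=0$.

**(a)** For $1\le j\le m$, let $F_j$ be the vector function whose $h$th component is

$$\sum_{k\ne h}\alpha_{hk}p_k\quad\text{if }j=h,\qquad\qquad-\alpha_{hj}p_h\quad\text{if }j\ne h.$$

Then (3) reads $\sum_jz_j\tilde E_jF_j=0$. In particular, $\tilde B\mathbf 1-\tilde b=S(F)$, and column $j$ of $B$ is $E_jF_j$. Also $\bar F\equiv0$, because in its $h$th component each product $\alpha_{hj}p_hp_j$ occurs once with each sign. Thus $S(F)$ has mean 0 and is $O_p(n^{-1/2})$. Since $\tilde B\to B$ in probability,

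$$\tilde z-\mathbf 1\doteq-\tilde B^{-1}S(F)\doteq S(f),\qquad f_j=-B^{-1}F_j.$$

This proves (a). It also shows that, *whatever the admissible $\alpha$*,

$$\bar f\equiv0,\qquad E_jf_j=-e_j\quad(j\ge2). \tag{10}$$

**(b)** The functions $w_j=\pi_jp_j/p_*$ are nonnegative, sum to 1, and satisfy $E_*[w_j\varphi]=\pi_jE_j\varphi$. Put $w=(w_2,\dots,w_m)^\top$, $\pi=(\pi_2,\dots,\pi_m)^\top$, and $\Pi=\operatorname{diag}(\pi)$. A superscript star marks the objects built from $\alpha^*$.

The functions $\alpha^*_{hj}p_j=w_j$ and $\alpha^*_{hj}p_h=\pi_jw_h/\pi_h$ are bounded. Substituting them gives $\Pi F^*_j=\pi_j(e_j-w)$, and so

$$\Pi S(F^*)=\pi-\tilde E_*w,\qquad \Pi B^*=H:=E_*[\operatorname{diag}(w)-ww^\top].$$

For $t\in\mathbb R^{m-1}$, with $t_1=0$,

$$t^\top Ht=\sum_{1\le h<j\le m}(t_h-t_j)^2E_*[w_hw_j].$$

By connected overlap, this is positive unless $t=0$. Thus $\alpha^*$ is admissible, and

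$$S(f^*)=\tilde E_*[H^{-1}(w-\pi)]. \tag{11}$$

With $z_j=e^{t_j}$, the equations (2) say exactly that $t$ is a stationary point of the convex function

$$C_n(t)=\tilde E_*\log\sum_{k=1}^mw_ke^{-t_k}+\pi^\top t.$$

Its third derivatives are uniformly bounded near 0, because $(w_1,\dots,w_m)$ lies in the compact probability simplex. Its gradient at 0 is $\pi-\tilde E_*w=O_p(n^{-1/2})$. Its Hessian at 0 is $\tilde E_*[\operatorname{diag}(w)-ww^\top]$, which tends to $H$. The lemma and (11) give existence, uniqueness, and

$$\hat z-\mathbf 1\doteq\hat t\doteq S(f^*).$$

By (a), the bridge sampling estimator based on $\alpha^*$ has the same expansion.

**(c)** By (10), $f-f^*$ is null. By (11), $S(f^*)$ is a pooled average. Identity (1) therefore gives

$$\operatorname{var}S(f)=\operatorname{var}S(f^*)+\operatorname{var}S(f-f^*).$$

Multiplying by $n$ yields (6).

**(d)** Put $u_j=\pi_jq/p_*$ for (4), and $u_j=\lambda_jq/p_j$ for (5). In both cases $\bar u=q$. With $\kappa=(E_2u_2,\dots,E_mu_m)^\top$, we claim that

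$$\tilde r\doteq S(u)+\kappa^\top(\tilde z-\mathbf 1). \tag{12}$$

For (5), this follows from $\tilde r=\sum_j\tilde z_j\tilde E_ju_j$ and the law of large numbers. For (4), Taylor's theorem at $z=\mathbf 1$, applied uniformly over the simplex, gives

$$R(z)=\tilde E_*\left[\frac{q/p_*}{\sum_kw_k/z_k}\right]=\tilde E_*\left[\frac q{p_*}\left\{1+w^\top(z-\mathbf 1)+O(|z-\mathbf 1|^2)\right\}\right].$$

Here $\tilde E_*[q/p_*]=S(u)$ and $\tilde E_*[w_jq/p_*]\to\pi_jE_j[q/p_*]=\kappa_j$, so (12) again holds.

Thus $\tilde r\doteq S(v)$, where $v_j=u_j+\kappa^\top f_j$. By (10), for every competitor,

$$\bar v=q,\qquad E_jv_j=0\quad(j\ge2). \tag{13}$$

In particular $S(v)$ has mean $Z$, so $(\tilde z,\tilde r)$ is consistent and asymptotically normal.

The argument for (4), applied to $\hat z$, gives $\hat r\doteq S(v^*)$, where $v^*$ also satisfies (13). With the $\kappa$ of case (4), $S(v^*)=\tilde E_*[q/p_*]+\kappa^\top S(f^*)$ is a pooled average. The stacked family $(f-f^*,v-v^*)$ is null by (10) and (13), and we conclude as in (c). ∎

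### Proof of Theorem 2

The function $\gamma=g/p_*$ is bounded, and $E_*\gamma=0$. By linear independence, $E_*[\gamma\gamma^\top]$ is positive definite. The definition of $\beta$ says that

$$\int g\,\varepsilon\,d\mu_0=E_*[\gamma\varepsilon]=0.$$

So the means $E_j\varepsilon$ are all equal, and their common value is $E_*\varepsilon=Z$. Consequently $n\operatorname{var}(\tilde E_*\varepsilon)=\sum_j\pi_jE_j(\varepsilon-Z)^2=\operatorname{var}_*[\varepsilon]$.

**(a)** We have $\sum_jp_ju_j=q-a^\top g$, which integrates to $Z$, so $T$ is unbiased. If some $u_j$ is not square integrable under $P_j$, then both sides of (9) are infinite. Otherwise put $d_j=u_j-\pi_j\varepsilon$. Then $S(d)=T-\tilde E_*\varepsilon$ and $\bar d=(\beta-a)^\top g$. By (1),

$$n\operatorname{cov}[S(d),\tilde E_*\varepsilon]=\int\bar d\,\varepsilon\,d\mu_0-Z\int\bar d\,d\mu_0=0,$$

which proves (9).

**(b)** Apply the lemma to $C_n(\zeta)=-\tilde E_*\log(1+\zeta^\top\gamma)$. Its third derivatives are uniformly bounded near 0 because $\gamma$ is bounded. Its gradient at 0 is $-\tilde E_*\gamma=O_p(n^{-1/2})$, and its Hessian at 0 tends to $E_*[\gamma\gamma^\top]$. Hence $\hat\zeta$ exists and is unique with probability tending to 1, and $\hat\zeta=O_p(n^{-1/2})$.

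Stationarity means that $\tilde E_*[\gamma/(1+\hat\zeta^\top\gamma)]=0$. Since $q/p_*=\varepsilon+\beta^\top\gamma$,

$$\hat Z=\tilde E_*\left[\frac{\varepsilon}{1+\hat\zeta^\top\gamma}\right]=\tilde E_*\varepsilon-\hat\zeta^\top\tilde E_*[\gamma\varepsilon]+O_p(n^{-1})\doteq\tilde E_*\varepsilon,$$

where the last step uses $\tilde E_*[\gamma\varepsilon]\to0$. Finally, $\tilde\beta\to\beta$ by the law of large numbers, so the regression estimator is $\tilde E_*\varepsilon-(\tilde\beta-\beta)^\top\tilde E_*\gamma\doteq\tilde E_*\varepsilon$. ∎
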